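# Sharp rates for the optimal stopping time computed by a quantization tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantization tree of Bally and Pagès comes with error bounds for the value of a discrete time optimal stopping problem. The distance between the computed stopping time and the optimal one was left open. We determine it for a uniformly elliptic diffusion in $\mathbb R^d$ with smooth bounded coefficients, sampled at $n$ dates. The tree has exact weights and about $N\ge n^{d+1}$ nodes, placed on suitably dispatched optimal quadratic grids. Set $\varepsilon=(n/N)^{1/d}$. After averaging over a constant running cost, the worst $L^1$-error over Lipschitz obstacles has exact order $\min(n\varepsilon,\sqrt\varepsilon)$. No margin condition is needed, and the lower bound applies to every method that reads the obstacle at $N$ prescribed nodes. Two examples show the role of the assumptions. Without averaging, a call on Brownian motion is exercised too early by a time of order $1/\log N$ (when $N\ge n^2$ and $\log N=o(n)$), and we find the limit of the rescaled error. Without ellipticity, the price may converge while the stopping time does not.

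*Key words:* Optimal stopping time, Snell envelope, Quantization tree, Lower bounds, American options.

*AMS classification:* Primary 60G40, 65C30, Secondary 91G60.

## Introduction

A numerical method for an American option is expected to deliver a price and an exercise date. For the quantization tree algorithm of Bally and Pagès [1], the price has been studied in detail. This paper is about the date. (Statements of [1] are numbered as in its manuscript of March 2003.)

Let $n\ge4$ and $t_k=k/n$. Let $(X_k)_{0\le k\le n}$ be a square integrable $\mathbb R^d$-valued $(\mathcal F_k)$-Markov chain whose transition $P$ is $K$-Lipschitz, that is $[P\varphi]_{Lip}\le K[\varphi]_{Lip}$. An *obstacle* is a family $h=(h_k)$ of $1$-Lipschitz functions. Each $X_k$ is replaced by its nearest neighbour $\widehat X_k=q_k(X_k)$ in a grid $\Gamma_k$ of size $N_k$. Given a running cost $\lambda\in\mathbb R$, the true and quantized rewards are
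$$H_k=h_k(X_k)-\lambda t_k,\qquad \widehat H_k=h_k(\widehat X_k)-\lambda t_k .$$
Write $\mathbb E_k=\mathbb E(\cdot\,|\,\mathcal F_k)$ and $\widehat{\mathbb E}_k=\mathbb E(\cdot\,|\,\widehat X_k)$. The Snell envelope and its quantized version are given by $U_n=H_n$, $\widehat U_n=\widehat H_n$ and
$$U_k=\max(H_k,\mathbb E_kU_{k+1}),\qquad \widehat U_k=\max(\widehat H_k,\widehat{\mathbb E}_k\widehat U_{k+1}).$$
The lowest optimal stopping time and the time recommended by the tree are
$$\tau^\lambda=\min\{k:U_k=H_k\},\qquad \widehat\tau^\lambda=\min\{k:\widehat U_k=\widehat H_k\}.$$

For optimal grids with $N$ nodes in all, the typical mesh is
$$\varepsilon:=(n/N)^{1/d}.$$
The bound of [1] for $U_k-\widehat U_k$ has order $n\varepsilon=n^{1+1/d}N^{-1/d}$. An orthogonality argument later reduced it to $\sqrt n\,\varepsilon$ in $L^2$ (see [13, 14]). By contrast, an estimate of $\|\tau^\lambda-\widehat\tau^\lambda\|_p$ "seems out of reach" according to [1, §1.2.3]. Three questions arise.

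A. Is there a rate for this distance, and which rate is the best possible?

B. Does it hold for each individual problem?

C. Does convergence of the price imply convergence of the stopping time?

The answer to B is negative, so we average over $\lambda$. For a measurable family of stopping times $\theta=(\theta^\lambda)$, define the *time error* and the *loss* by
$$\mathcal T(h,\theta)=\frac1n\int_{-1}^1\|\theta^\lambda-\tau^\lambda\|_1\,d\lambda,\qquad \mathcal L(h,\theta)=\sup_{|\lambda|\le1}\mathbb E\,(H_{\tau^\lambda}-H_{\theta^\lambda}).$$
Our main result uses two assumptions.

**(Ell)** $X_k=S_{t_k}$, where $dS_t=b(S_t)dt+\sigma(S_t)dB_t$ and $S_0=x_0$. The coefficients and all their derivatives are bounded, and $\sigma\sigma^*$ is uniformly positive definite.

**(Opt)** $\Gamma_0=\{x_0\}$ and, for $k\ge1$, $\Gamma_k$ is an $L^2$-optimal grid for $X_k$. For some $N\ge n$ and a fixed $c_0>0$, the sizes satisfy $N_k\ge c_0\,t_k^{d/4}N/n$ and $\sum_kN_k\le3N$.

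Equal sizes and the dispatching rule of [1, Theorem 3] both satisfy (Opt).

**Theorem** *Assume (Ell), (Opt) and $N\ge n^{d+1}$. Then*
$$c\,\min(n\varepsilon,\sqrt\varepsilon)\ \le\ \sup_h\mathcal T(h,\widehat\tau)\ \le\ C\min(n\varepsilon,\sqrt\varepsilon),\qquad c\,\varepsilon\le\sup_h\mathcal L(h,\widehat\tau)\le C\varepsilon .$$
*Both lower bounds hold for every method that reads the obstacle only at $3N$ prescribed nodes.*

The condition $N\ge n^{d+1}$ means $n\varepsilon\le1$, so it covers the whole range in which the bound of [1] is informative. For $N\ge n^{2d+1}$ the minimum equals $n^{1+1/d}N^{-1/d}$. In that range the original rate of [1], which is not sharp for the price, is exact for the stopping time.

As for B, take $h_k(x)=x_+$, $\lambda=0$ and a real Brownian motion $B$. The only optimal time is the maturity. If $N\ge n^2$, $\log N=o(n)$ and $N_k=O(N/n)$, we show that
$$2\log(N^2/n^3)\,(1-\widehat\tau^0/n)\longrightarrow (B_1)_+^2 .$$
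The answer to C is also negative. For a degenerate chain and optimal grids of two alternating sizes, $\mathcal T$ is at least of order $\min(1,n\varepsilon)$, although the price error is $O(\sqrt n\,\varepsilon)$.

The closest earlier result is [1, Proposition 5]. It locates a relaxed version of $\widehat\tau$ between two relaxed versions of $\tau$, outside an event of controlled probability. De Saporta, Dufour and Gonzalez [6] derive nearly optimal rules from quantization and measure their quality by the expected reward. Van Roy [16, 17] bounds the loss of greedy rules built by aggregation or regression. The loss bound in our Theorem 1(a) is a finite horizon counterpart of his results. Belomestny [3] obtains fast rates for the loss under a margin condition. Coquet and Toldo [4] prove qualitative convergence theorems for optimal stopping times. We know of no earlier rate for the distance $\|\widehat\tau-\tau\|_1$ produced by a quantization tree.

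Section 1 gives a stability property of optimal stopping times, and Section 2 applies it to arbitrary grids. Section 3 proves the main theorem. Section 4 contains the two examples. A one-dimensional computation is deferred to the Annex.

NOTATIONS:

- $\xi_k=|X_k-\widehat X_k|$, $\ \mathcal E=(\sum_{k=0}^n\|\xi_k\|_2^2)^{1/2}$ and $L=\max(1,K)^n$. Under (Ell), and for the associated Euler scheme, $L$ is bounded in $n$ [1, Proposition 1].
- The positive constants $c,C$ may change from line to line. They never depend on $n$, $N$, $h$ or $\lambda$.
- $\mathbb B(z,r)$ is a Euclidean ball. Expectations are exact: we do not treat the Monte Carlo error on the weights.

## 1 Stability of optimal stopping times

### 1.1 An $L^1$-contraction

For an adapted integrable sequence $a=(a_k)_{0\le k<n}$, set
$$G_n=0,\qquad G_k=(a_k+\mathbb E_kG_{k+1})_+,\qquad \tau(a)=\min\{k:G_k=0\}.$$
Then $\tau(a)$ is the lowest stopping time that maximizes $\mathbb E\sum_{k<\theta}a_k$. Backward induction shows that $a\le a'$ implies $\tau(a)\le\tau(a')$. With $a_k=\mathbb E_kh_{k+1}(X_{k+1})-h_k(X_k)$, one has $\tau^\lambda=\tau(a-\lambda/n)$.

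Such monotone families of stopping problems are studied in [2]. The next proof uses the idea of Crandall and Tartar [5] that an order preserving map with a conservation law contracts $L^1$.

**Proposition 1** *For all adapted integrable sequences $a$ and $a'$,*
$$\frac1n\int_{\mathbb R}\|\tau(a-\lambda/n)-\tau(a'-\lambda/n)\|_1\,d\lambda\le\sum_{k<n}\|a_k-a'_k\|_1 .$$

**Proof:** The function $v_a(\lambda)=\sup_\theta\mathbb E\sum_{k<\theta}(a_k-\lambda/n)$ is convex and Lipschitz, and $-\mathbb E\,\tau(a-\lambda/n)/n$ is a subgradient at $\lambda$. If $a\le a'$, the integral restricted to $[-R,R]$ therefore equals
$$(v_{a'}-v_a)(-R)-(v_{a'}-v_a)(R).$$
Since $0\le v_{a'}-v_a\le\sum_k\mathbb E(a_k'-a_k)$, the claim follows in this case. In general, compare both sequences with $a''=\max(a,a')$ and use $(a''-a)+(a''-a')=|a-a'|$. ⋄

### 1.2 Perturbations that depend on the cost

A stopping time is *$g$-optimal* if its expected gain is within $g$ of the maximum.

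**Proposition 2** *Let $(A_k)$ be nonnegative, adapted and integrable, and let $g\ge0$. Assume that, for each $\lambda\in[-1,1]$, the time $\theta^\lambda$ is $g$-optimal for $a+\beta^\lambda-\lambda/n$, where $\beta^\lambda$ is adapted and $|\beta_k^\lambda|\le A_k$. Then*
$$\frac1n\int_{-1}^1\|\theta^\lambda-\tau(a-\lambda/n)\|_1\,d\lambda\le2\sum_{k<n}\mathbb EA_k+6\sqrt g .$$
*In particular, taking $A=0$,*
$$\mathcal T(h,\theta)\le6\sqrt{\mathcal L(h,\theta)}.\tag{1}$$

**Proof:** Fix $r>0$. Write $\theta=\theta^\lambda$ and $\tau_\pm=\tau(a\pm(A+r/n)-\lambda/n)$. Comparing $\theta$ with $\theta\wedge\tau_+$, and $\tau_+$ with $\theta\vee\tau_+$, gives
$$\mathbb E\sum_{\tau_+\le k<\theta}\Big(a_k+\beta^\lambda_k-\frac\lambda n\Big)\ge-g,\qquad \mathbb E\sum_{\tau_+\le k<\theta}\Big(a_k+A_k+\frac{r-\lambda}n\Big)\le0 .$$
Hence $\mathbb E(\theta-\tau_+)_+\le ng/r$. Symmetrically, $\mathbb E(\tau_--\theta)_+\le ng/r$. Since $\tau_-\le\tau(a-\lambda/n)\le\tau_+$,
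$$\|\theta-\tau(a-\lambda/n)\|_1\le\mathbb E(\tau_+-\tau_-)+2ng/r .$$
By Proposition 1, the quantity to be bounded is at most $2\sum_k\mathbb EA_k+2r+4g/r$. It remains to minimize over $r$. ⋄

## 2 The stopping time of a quantization tree: arbitrary grids

### 2.1 The quantized envelope as a true Snell envelope

Put $W_k=\widehat U_k-U_k$, which is a function $w_k(X_k)$ with at most linear growth. For $k<n$, define
$$J_k=(\mathbb E_k-\widehat{\mathbb E}_k)U_{k+1},\qquad D_k=(\mathbb E_k-\widehat{\mathbb E}_k)W_{k+1},\qquad M_k=W_{k+1}-\mathbb E_kW_{k+1},$$
and set $R_k=J_k+D_k=(\mathbb E_k-\widehat{\mathbb E}_k)\widehat U_{k+1}$. By backward induction, $\mathbb E_kU_{k+1}$ is an $L$-Lipschitz function of $X_k$. Hence
$$|J_k|\le L(\xi_k+\widehat{\mathbb E}_k\xi_k),\qquad\|J_k\|_2\le L\|\xi_k\|_2.\tag{2}$$
Part (a) below is the orthogonality argument of [13, 14], with the discarded terms kept.

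**Lemma 1** *(a) For every $k$,*
$$\|W_k\|_2^2+\sum_{j=k}^{n-1}\big(\|D_j\|_2^2+\|M_j\|_2^2\big)\le2L^2\mathcal E^2 .$$
*Consequently $\sum_k\|R_k\|_2^2\le9L^2\mathcal E^2$.*

*(b) The time $\widehat\tau^\lambda$ is optimal, among all $(\mathcal F_k)$-stopping times, for the reward $\widehat H_k-\sum_{j<k}R_j$.*

**Proof:** (a) The two recursions give $W_k^2\le\xi_k^2+(\widehat{\mathbb E}_kW_{k+1}-J_k)^2$, and $J_k$ is orthogonal to $\widehat{\mathbb E}_kW_{k+1}$. The decomposition $W_{k+1}=\widehat{\mathbb E}_kW_{k+1}+D_k+M_k$ is orthogonal too. Thus
$$\|W_k\|_2^2+\|D_k\|_2^2+\|M_k\|_2^2\le\|W_{k+1}\|_2^2+2L^2\|\xi_k\|_2^2 .$$
Sum these inequalities and use $|W_n|\le\xi_n$.

(b) We have $\mathbb E_k\widehat U_{k+1}-R_k=\widehat{\mathbb E}_k\widehat U_{k+1}$. So $\widehat U_k-\sum_{j<k}R_j$ is the Snell envelope of the stated reward, and $\widehat\tau^\lambda$ is its first contact time. ⋄

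Dropping the superscript $\lambda$, part (b) yields
$$\mathbb E(H_\tau-H_{\widehat\tau})\le\mathbb E(\xi_\tau+\xi_{\widehat\tau})+\mathbb E\sum_{k<\tau}R_k-\mathbb E\sum_{k<\widehat\tau}R_k.\tag{3}$$

### 2.2 *A priori* error bounds

Under (Ell), the Bismut–Elworthy–Li formula [7] and the Cauchy–Schwarz inequality give, for Borel functions $\varphi$ with linear growth,
$$|\nabla P\varphi|^2\le Cn\,\big(P\varphi^2-(P\varphi)^2\big).\tag{4}$$

**Theorem 1** *Let the grids be arbitrary.*

*(a) For every Lipschitz chain, $\mathcal L(h,\widehat\tau)\le5L\sqrt n\,\mathcal E$. Hence $\mathcal T(h,\widehat\tau)\le14\,(L\sqrt n\,\mathcal E)^{1/2}$.*

*(b) Under (Ell), and also for the Gaussian Euler scheme of such a diffusion,*
$$\mathcal T(h,\widehat\tau)\le C\sqrt n\,\mathcal E .$$

**Proof:** (a) The right side of (3) is at most $2\,\mathbb E\max_k\xi_k+\sum_k\|R_k\|_1\le2\mathcal E+3L\sqrt n\,\mathcal E$. Then apply (1).

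(b) The transition density $p(x,y)$ satisfies $\int|\nabla_xp|^2/p\,dy\le Cn$. For the diffusion this is the dual form of (4). For the Euler scheme it follows by differentiating the Gaussian density. Integrating along a segment gives
$$\big\|\sqrt{p(x,\cdot)}-\sqrt{p(x',\cdot)}\big\|_{L^2(dy)}\le C\sqrt n\,|x-x'|,$$
and therefore
$$|P\varphi(x)-P\varphi(x')|\le C\sqrt n\,|x-x'|\,\big(P\varphi^2(x)+P\varphi^2(x')\big)^{1/2}.$$
Let $X_k'$ be a conditionally independent copy of $X_k$ given $\widehat X_k$. Then
$$\|D_k\|_1\le\mathbb E|Pw_{k+1}(X_k)-Pw_{k+1}(X_k')|\le C\sqrt n\,\|\xi_k\|_2\|W_{k+1}\|_2 .$$
By Lemma 1(a), $g:=\sup_\lambda\sum_k\|D_k\|_1\le Cn\,\mathcal E^2$.

By Lemma 1(b), $\widehat\tau^\lambda$ is $g$-optimal for the reward $\widehat H_k-\sum_{j<k}J_j$. By (2), the conditional increments of this reward differ from those of $H$ by at most
$$A_k=\mathbb E_k\xi_{k+1}+\xi_k+L(\xi_k+\widehat{\mathbb E}_k\xi_k).$$
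This bound does not depend on $\lambda$, and $\sum_k\mathbb EA_k\le C\sqrt n\,\mathcal E$. Proposition 2 concludes. ⋄

## 3 Optimal grids for an elliptic diffusion: the exact rate

Assumptions (Ell) and (Opt) are in force in Subsections 3.1 to 3.3. We use two classical facts on $L^2$-optimal grids.

- Each node is the centroid of its cell [9].
- An optimal grid of size $m$ for $X$ has quadratic error at most $C_d\|X-x\|_3\,m^{-1/d}$, for any $x\in\mathbb R^d$ (Pierce's lemma, in the form of [12]).

Since $N_k^{-1/d}\le C\varepsilon\,t_k^{-1/4}$, the second fact gives
$$\mathcal E\le C\sqrt n\,\varepsilon.\tag{5}$$

### 3.1 The density of the diffusion

The density $p_t$ of $S_t$ is smooth and positive. Its rescaled version $g_t:=t^{d/2}p_t$ satisfies $g_t(y)\le Ce^{-c|y-x_0|^2/t}$ (see [8]). Set $\gamma_k=g_{t_k}(X_k)$.

**Lemma 2** *(a) The function $g_t^{1/15}$ is $C/\sqrt t$-Lipschitz.*

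*(b) Let $k\ge2$, let $\psi$ be bounded and Borel, and put $\rho(y)=\mathbb E(\psi(X_{k-1})\,|\,X_k=y)$. Then*
$$|\nabla\rho(X_k)|^2\le Cn\,\gamma_k^{-2/15}\,\mathrm{Var}(\psi(X_{k-1})\,|\,X_k).$$

*(c) $\mathbb E\max_{1\le k\le n}\sqrt{t_k}\,\gamma_k^{-4/5}\le C$.*

**Proof:** Let $P^*_s$ be the adjoint, for Lebesgue measure, of the semigroup of $S$. Its generator is that of a diffusion $\widetilde S$ with coefficients as in (Ell), plus a smooth bounded potential. The Feynman–Kac formula and its Bismut derivative [7] read, for bounded Borel $\varphi$ and $s\le1$,
$$P_s^*\varphi(y)=\mathbb E[\varphi(\widetilde S^y_s)\Phi],\qquad\nabla P_s^*\varphi(y)=\mathbb E[\varphi(\widetilde S^y_s)\Phi\,\Theta].$$
Here $c\le\Phi\le C$, and $\|\Theta\|_q\le C_q/\sqrt s$ for all finite $q$.

For $s\le t/2$, let $\mathbb Q$ be the probability with density $p_{t-s}(\widetilde S_s^y)\Phi/p_t(y)$. This density is at most $C/g_t(y)$, so
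$$\mathbb E_{\mathbb Q}|\Theta|^2\le(\mathbb E_{\mathbb Q}|\Theta|^{15})^{2/15}\le Cs^{-1}g_t(y)^{-2/15}.$$
Taking $s=t/2$ in the identity $\nabla\log p_t(y)=\mathbb E_{\mathbb Q}\Theta$ proves (a).

Under $\mathbb Q$, the variable $\widetilde S_s^y$ has the law of $S_{t-s}$ given $S_t=y$. With $t=t_k$ and $s=1/n$, the quotient rule gives $\nabla\rho(y)=\mathbb E_{\mathbb Q}[(\psi(\widetilde S^y_s)-\rho(y))\Theta]$. This proves (b).

For (c), fix $u=2^{-j}$. Let $\bar p_0$ be the probability density proportional to $(1+|y-x_0|/\sqrt u)^{-d-1}$, and let $\bar p_t=P_t^*\bar p_0$. For $t\le u$, we have $|\widetilde S_t^y-y|\le C\sqrt u$ with probability at least $1/2$. Hence $\bar p_t\ge c\,\bar p_0$.

The sequence $\Lambda_k=\bar p_{t_k}(X_k)/p_{t_k}(X_k)$, $k\ge1$, is a reverse martingale with mean one. So $\mathbb P(\max_k\Lambda_k>v)\le1/v$. For $u/2<t_k\le u$,
$$\gamma_k^{-1}\le C\Lambda_k\Big(1+\sup_{t\le u}|S_t-x_0|/\sqrt u\Big)^{d+1}.$$
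All moments of the last factor are bounded uniformly in $u$. Hölder's inequality gives $\mathbb E\max_{u/2<t_k\le u}\gamma_k^{-4/5}\le C$. Multiply by $\sqrt u$ and sum over $j\ge0$. ⋄

### 3.2 The cells of an optimal grid

The next lemma follows the method of inserting and deleting a node used by Graf, Luschgy and Pagès [10, 11].

**Lemma 3** *For each $k\ge1$, one can select some bounded cells of $\Gamma_k$, called regular, on each of which $p_{t_k}$ varies by a factor at most $4$, so that the following holds. Let $\Omega_k$ be the event that $X_k$ lies in a regular cell. Let $s_k$ be the diameter of that cell on $\Omega_k$, and $s_k=0$ elsewhere. Then*
$$\sum_{k=1}^n\mathbb P(\Omega_k^c)\le Cn\varepsilon^2,\qquad \|\Xi\|_2\le C\varepsilon,\quad\text{where }\ \Xi=\max_{1\le k\le n}s_k\gamma_k^{-1/15}.$$

**Proof:** Rescale by $z=(y-x_0)/\sqrt{t_k}$ and write $m=N_k$. The new density $g$ is at most $Ce^{-c|z|^2}$, and $g^{1/15}$ is $C$-Lipschitz. In particular $g\ge c$ on some ball of radius $c$.

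Let $d_m\le Cm^{-2/d}$ be the minimal mean squared error with $m$ nodes. We first check that
$$d_m-d_{m+1}\le Cm^{-1-2/d}.\tag{6}$$
We may assume that $m$ is large. Take an optimal grid of size $m+1$. By Markov's inequality, half of the volume of the above ball lies within $Cm^{-1/d}$ of this grid. So some ball of radius $C$ contains at least $cm$ nodes. At least half of these have cells of mass at most $C/m$, and two of the latter are within $Cm^{-1/d}$ of each other. Delete one and assign its cell to the other. By the centroid property, the mean squared error increases by the mass of the cell times the squared distance between the two nodes. This proves (6).

Choose $c_1$ so that $g/g(z)\in[1/2,2]$ on $\mathbb B(z,2r(z))$, where $r(z)=c_1g(z)^{1/15}$. Put $u(z)=C_1m^{-1/d}g(z)^{-1/3}$. Call a cell regular if it contains a point $z$ with $2u(z)<r(z)$.

For such a $z$, suppose that some $z'\in\mathbb B(z,r(z))$ is farther than $u(z)$ from the grid. Inserting $z'$ lowers the squared error by at least $u(z)^2/2$ on $\mathbb B(z',u(z)/4)$. Since $g$ is bounded, the total gain is at least
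$$c\,u(z)^{d+2}g(z)\ge c\,C_1^{d+2}m^{-1-2/d}.$$
For large $C_1$ this contradicts (6). Hence each point of the cell that lies in $\mathbb B(z,r(z))$ is within $2u(z)$ of $z$. By convexity, so is the whole cell.

This gives the bound on the variation of the density. It also gives $s_k\le C\sqrt{t_k}N_k^{-1/d}\gamma_k^{-1/3}$, whence
$$\Xi\le C\varepsilon\max_kt_k^{1/4}\gamma_k^{-2/5}.$$
Lemma 2(c) now bounds $\|\Xi\|_2$. Finally, $N_k^{-1/d}\gamma_k^{-2/5}\ge c$ on $\Omega_k^c$. Therefore
$$\mathbb P(\Omega_k^c)\le CN_k^{-2/d}\int g^{1/5}\le C\varepsilon^2t_k^{-1/2},$$
and we sum over $k$. ⋄

The Poincaré constant of a convex set is bounded by a multiple of its squared diameter [15]. For $C^1$ functions $\varphi$ we deduce that
$$\mathrm{Var}(\varphi(X_k)\,|\,\widehat X_k)\le Cs_k^2\,\widehat{\mathbb E}_k|\nabla\varphi(X_k)|^2\quad\text{on }\Omega_k.\tag{7}$$

### 3.3 The upper bound

**Theorem 2** *Under (Ell) and (Opt), every obstacle $h$ satisfies*
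$$\mathcal L(h,\widehat\tau)\le C(\varepsilon+n\varepsilon^2),\qquad \mathcal T(h,\widehat\tau)\le C\min\big(n\varepsilon,\sqrt{\varepsilon+n\varepsilon^2}\big).$$

**Remark:** The gain over Theorem 1 comes from pairing two projection errors, as in the Aubin–Nitsche argument for finite elements. The dual function here is the conditional probability of not having stopped yet.

**Proof:** By (1), (5) and Theorem 1(b), it suffices to bound the right side of (3). Let $\theta$ be $\tau$ or $\widehat\tau$. In both cases $\theta=\min\{k:X_k\in O_k\}$ for some Borel sets $O_k$. We have $\xi_0=R_0=0$, and we set $R_n=J_n=D_n=0$. Put $\rho_k=\mathbb P(\theta\ge k\,|\,X_k)$. Since $R_k$ is a function of $X_k$,
$$\mathbb E\sum_{k<\theta}R_k=\sum_{k=1}^{n-1}\mathbb E(\rho_kR_k)-\mathbb ER_\theta.\tag{8}$$

*Step 1: the terms at time $\theta$.* By Lemmas 1 and 3 and by (5), the irregular cells contribute
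$$\sum_{k\ge1}\mathbb E\big[(\xi_k+|R_k|)\mathbf 1_{\Omega_k^c}\big]\le C\mathcal E\Big(\sum_{k\ge1}\mathbb P(\Omega_k^c)\Big)^{1/2}\le Cn\varepsilon^2 .$$
On $\Omega_k$ we have $\xi_k+|J_k|\le(1+L)s_k\le C\Xi$. Inequalities (7) and (4) give
$$\mathbb E[\mathbf 1_{\Omega_k}D_k^2/s_k^2]\le C\,\mathbb E|\nabla Pw_{k+1}(X_k)|^2\le Cn\|M_k\|_2^2 .$$
Consequently
$$\mathbb E\max_{k\ge1}|D_k|\mathbf 1_{\Omega_k}\le C\|\Xi\|_2\Big(n\sum_k\|M_k\|_2^2\Big)^{1/2}\le Cn\varepsilon^2 .$$
Altogether, $\mathbb E(\xi_\theta+|R_\theta|)\le C(\varepsilon+n\varepsilon^2)$.

*Step 2: the sum in (8).* Since $\widehat{\mathbb E}_kR_k=0$, the absolute value of this sum is at most
$$3L\mathcal E\Big(\sum_k\|\rho_k-\widehat{\mathbb E}_k\rho_k\|_2^2\Big)^{1/2}.$$
It remains to show that the inner sum is at most $Cn\varepsilon^2$.

The variable $\rho_1$ is constant. For $k\ge2$, the Markov property gives $\rho_k=\mathbb E(\psi(X_{k-1})\,|\,X_k)$, where $\psi(X_{k-1})=\rho_{k-1}\mathbf 1_{\{X_{k-1}\notin O_{k-1}\}}$. Put $V_k=\mathrm{Var}(\psi(X_{k-1})\,|\,X_k)$ and $\mathcal G_k=\sigma(X_j,\ j\ge k)$. Then $V_k\le\mathbb E(\rho_{k-1}^2-\rho_k^2\,|\,\mathcal G_k)$, and telescoping gives
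$$\mathbb E\Big(\sum_{k=2}^jV_k\ \Big|\ \mathcal G_j\Big)\le1 .$$
Let $\Xi_k=\max_{j\ge k}s_j\gamma_j^{-1/15}$ and $\Xi_{n+1}=0$. By (7) and Lemma 2(b),
$$\|\rho_k-\widehat{\mathbb E}_k\rho_k\|_2^2\le\mathbb P(\Omega_k^c)+Cn\,\mathbb E(\Xi_k^2V_k).$$
The differences $\Xi_j^2-\Xi_{j+1}^2$ are nonnegative and $\mathcal G_j$-measurable. Hence
$$\mathbb E\sum_{k=2}^n\Xi_k^2V_k=\sum_{j=2}^n\mathbb E\Big[(\Xi_j^2-\Xi_{j+1}^2)\sum_{k=2}^jV_k\Big]\le\mathbb E\,\Xi^2 .$$
Lemma 3 completes the proof. ⋄

### 3.4 The lower bound, for every grid method

A *grid method* consists of finite sets $\Gamma_0,\dots,\Gamma_n$ and of a map $h\mapsto\theta(h)=(\theta^\lambda)$ that depends on $h$ only through the restrictions $h_k|_{\Gamma_k}$. It may use the exact law of the chain and the whole observed past.

**Theorem 3** *Assume that the variables $X_k$, $k\ge n/2$, have densities bounded by a fixed constant. Let $N\ge n$. Every grid method with at most $3N$ nodes satisfies*
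$$\sup_h\mathcal T(h,\theta(h))\ge c\min(n\varepsilon,\sqrt\varepsilon),\qquad\sup_h\mathcal L(h,\theta(h))\ge c\,\varepsilon,$$
*where $c$ depends only on $d$ and on the density bound.*

**Proof:** Call $k\in[n/2,3n/4]$ good if $|\Gamma_k|\le48N/n$. There are at least $n/16$ good dates. Choose $\alpha=c_2\varepsilon\le1/16$, with $c_2$ so small that $\mathbb P(\mathrm{dist}(X_k,\Gamma_k)\ge\alpha)\ge1/2$ at every good date. Put $\psi_k=\min(\alpha,\mathrm{dist}(\cdot,\Gamma_k))$.

For the loss, take $\lambda=0$. Consider the two obstacles equal to $\pm\psi_k$ at one good date $k$ and to zero at all other dates. The method returns the same $\theta$ for both. The two losses are $\mathbb E[\psi_k(X_k);\theta\ne k]$ and $\mathbb E[\psi_k(X_k);\theta=k]$, and their sum is at least $\alpha/2$.

For the time error, set $v_0=\frac12\min(n\alpha,\sqrt\alpha)$ and $\delta=\max(1/n,v_0)$. A greedy choice gives a set $\mathcal K$ of at least $1/(64\delta)$ good dates whose times $t_k$ are at least $3\delta$ apart. The method cannot distinguish the obstacles
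$$h^0_k=-t_k^2/2\qquad\text{and}\qquad h^1_k=h_k^0+\psi_k\mathbf 1_{\{k\in\mathcal K\}}.$$

Let $k\in\mathcal K$, $0<v<v_0$ and $\lambda=-u$, where $u=t_k+\frac1{2n}+v\le1$. Up to a constant, the reward for $h^0$ at date $j$ is $-(t_j-u)^2/2$. Its maximum is reached at a time at least $t_k+\max(1/n,v)$.

Now consider $h^1$, on the event $\{\psi_k(X_k)=\alpha\}$. No later date is better than $k$, for the following reasons.

- If $j\in\mathcal K$ and $j>k$, then $|t_j-u|\ge|t_k-u|$.
- If $j\notin\mathcal K$ and $t_j=t_k+1/n+y$ with $y\ge0$, then
$$\tfrac12\big[(t_k-u)^2-(t_j-u)^2\big]=\tfrac12(1/n+y)(2v-y)\le v/n+v^2/2\le\alpha .$$

So the lowest optimal time for $h^1$ is at most $k$, with probability at least $1/2$.

The ranges of $\lambda$ attached to distinct $k\in\mathcal K$ are disjoint. The integrated distance between the two optimal families is therefore at least
$$\frac1{64\delta}\cdot\frac12\int_0^{v_0}\max(1/n,v)\,dv\ge\frac{v_0}{256}.$$
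By the triangle inequality, the method has $\mathcal T\ge v_0/512$ for $h^0$ or for $h^1$. ⋄

Theorems 2 and 3 together prove the theorem stated in the Introduction.

**Remark:** If $n\varepsilon\le1$, the obstacles used above satisfy $|h_{k+1}-h_k|\le2/n$. So the lower bounds persist for obstacles that are also Lipschitz in time, as in assumption $(Lip_h)$ of [1].

## 4 Two examples

### 4.1 A call option is exercised logarithmically too early

**Theorem 4** *Let $d=1$, $X_k=B_{t_k}$, $h_k(x)=x_+$ and $\lambda=0$. Assume (Opt), with $N_k\le C_0N/n$ for a fixed $C_0$. Let $n\to\infty$ with $N\ge n^2$ and $\log N=o(n)$. Then $n$ is the only optimal stopping time, whereas*
$$2\log(N^2/n^3)\,\Big(1-\frac{\widehat\tau}n\Big)\longrightarrow(B_1)_+^2\qquad\text{in }L^p,\quad 1\le p<\infty.$$

**Remark:** The relaxed times of [1, §1.2.3] never exceed $\widehat\tau$, so their error is at least as large.

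The cause is a drift of the tree towards the region where the grid is finest. Put $\mu_k(y)=\mathbb E(\widehat X_{k+1}\,|\,\widehat X_k=y)-y$. The following lemma is proved in the Annex. In this subsection, constants may depend on the fixed parameters $a$, $A$ and $\eta$.

**Lemma 4** *In the setting of Theorem 4, fix $0<a<A$. For large $n$ and $t_k\ge1/2$, the cells meeting $[-A,A]$ have length and mass between $c\varepsilon$ and $C\varepsilon$. If moreover $k<n$, then*
$$|\mu_k|\le C\varepsilon^2\ \text{ on }\Gamma_k\cap[-A,A],\qquad\mu_k\le-c\,\varepsilon^2\ \text{ on }\Gamma_k\cap[a,A].$$

**Proof of Theorem 4:** Put $\kappa=n\varepsilon^2=n^3/N^2$, $\ \ell=\log(1/\kappa)$ and $s=1-t_k$. Then $\varepsilon^2\le\kappa\le\varepsilon\le1/n$, and $e^{-cn}$ is negligible compared with every power of $\varepsilon$.

*Step 1: reduction.* We have $U_k=\mathbb E_k(B_1)_+$. For $k<n$ and a standard normal variable $Z$,
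$$U_k-H_k=\sqrt s\;\mathbb E(Z-x)_+\big|_{x=|X_k|/\sqrt s}\ \ge c\sqrt s\,e^{-X_k^2/s}>0 .$$
So $n$ is the only optimal time. Theorem 2 gives $\mathbb E(U-H)_{\widehat\tau}\le C\varepsilon\le C\sqrt\kappa$. By Markov's inequality, outside an event of probability $C\kappa^{1/4}$,
$$1-\widehat\tau/n\le\max\big(\kappa^{1/4},\ 8\sup\nolimits_{t\le1}B_t^2/\ell\big).$$
Hence $\ell(1-\widehat\tau/n)$ is bounded in every $L^p$, and only convergence in probability remains to be proved.

Fix $A>1$ and $0<\eta<1/10$. On the dates with $s\le A/\ell$, the variables $\widehat X_k$ converge uniformly to $B_1$ in probability. Also, the spacing $\ell/n$ of the values $\ell s$ tends to zero. So it suffices to prove the following for large $n$, for all such dates $k<n$ and all nodes $|y|\le A$:

(i) the tree continues at $y$ if $2\ell s\ge(y_++4\eta)^2$;

(ii) the tree stops at $y$ if $y>5\eta$ and $2\ell s\le(y-5\eta)^2$.

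*Step 2: a coupling.* Write $\widehat U_j=\widehat u_j(\widehat X_j)$. Then $\widehat u$ is the value function for the Markov chain $Y$ whose transitions are the weights of the tree. Starting from $Y_k=y$, we realize this chain as
$$Y_{j+1}=q_{j+1}(Y_j'+\zeta_{j+1}).$$
Here $Y_j'$ is drawn from the law of $X_j$ conditioned on the cell of $Y_j$, and $\zeta_{j+1}$ is an independent $\mathcal N(0,1/n)$ variable. Put $\Sigma_j=\zeta_{k+1}+\dots+\zeta_j$.

Inside a fixed bounded interval, each step of $Y$ differs from $\zeta_{j+1}$ by $O(\varepsilon)$. There are at most $ns$ steps, and $ns\varepsilon=o(1)$. So $Y_j=y+\Sigma_j+o(1)$ before the exit from the interval. Since each $q_j$ is monotone, $y+\Sigma$ is beyond the corresponding endpoint at the exit time, up to $o(1)$.

*Step 3: proof of (i).* If $y\le0$, the continuation value is positive, because all weights are positive and $\Gamma_n$ has a positive node.

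Let $y>0$, and let $T$ be the exit time from $(-\eta,A+1)$, capped at $n$. By Lemma 4,
$$\mathbb E(Y_T)_+-y=\mathbb E(Y_T-y)+\mathbb E(Y_T)_-\ge-C\kappa+\eta\,\mathbb P(Y_T\le-\eta).$$
The last event contains $\{\max_j\Sigma_j\le1/2\}\cap\{\Sigma_n\le-y-2\eta\}$. These two events are decreasing in the independent variables $\zeta_j$, hence positively correlated, and the first has probability close to one. Thus
$$\mathbb P(Y_T\le-\eta)\ge c\,e^{-(y+3\eta)^2/(2s)}\ge c\,\kappa^{1-c}.$$
So $\mathbb E(Y_T)_+>y$ for large $n$.

*Step 4: proof of (ii).* Put $\widehat G_j=\widehat u_j-h_j\ge0$. We need three observations.

- By Lemma 1(a), $\|W_j\|_2^2\le C\kappa\le C\varepsilon$. Cells meeting a fixed compact set have mass at least $c\varepsilon$, so $\widehat G_j\le C$ at their nodes.
- If $Y_k$ has the law of $\widehat X_k$, then $Y_j$ has the law of $\widehat X_j$. Starting from one node in a fixed compact set, we thus have $\mathbb E\,\widehat G_j(Y_j)^2\le C/\varepsilon$. The event $\{\max_j|\zeta_j|>\eta/2\}$ has probability $O(ne^{-cn})$. By the Cauchy–Schwarz inequality, it contributes $o(\varepsilon^2)$ to the expectation of $\max_j\widehat G_j(Y_j)$.
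- On $[\eta,3A]$, the one-step drift of $(Y_j)_+$ is $\mu_j+O(e^{-cn})\le-c\varepsilon^2$.

First start from a node $y'\in[y-2\eta,y+2\eta]$ at a date $j\ge k$. Let $T'$ be the exit time from $(\eta,3A)$. The reward is a supermartingale up to $T'$, so
$$\widehat G_j(y')\le\mathbb E[\widehat G_{T'}(Y_{T'});\,T'<n]\le Ce^{-(y-4\eta)^2/(2s)}+o(\varepsilon^2)=o(\kappa).\tag{9}$$

Now start from $y$ at date $k$. Let $T$ be the exit time from $(y-\eta,y+\eta)$, and let $\theta$ be the first date strictly after $k$ at which the tree stops. Put $\nu=\mathbb E(\theta\wedge T-k)\ge1$. By Wald's identity,
$$\mathbb P(T<\theta)\le4\eta^{-2}\,\mathbb E\,\Sigma_{\theta\wedge T}^2=4\eta^{-2}\nu/n .$$
Using (9), the continuation value minus $y$ satisfies
$$\mathbb E[(Y_{\theta\wedge T})_+-y]+\mathbb E[\widehat G_T(Y_T);\,T<\theta]\le-c\,\varepsilon^2\nu+o(\kappa)\,\nu/n+o(\varepsilon^2).$$
Since $\kappa/n=\varepsilon^2$, this is negative for large $n$. ⋄

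### 4.2 Without ellipticity, the price may converge alone

**Theorem 5** *Let $X_k=X\sim\mathcal N(0,I_d)$ for all $k$, and let $h_k(x)=x^1$. There are an integer $C_*$ and a constant $c>0$, depending only on $d$, with the following property. Use one $L^2$-optimal grid of size $m$ at all even dates, and one of size $C_*m$ at all odd dates. Then, for $0<\lambda\le c\,n\,m^{-1/d}$,*
$$\tau^\lambda=0\qquad\text{and}\qquad\mathbb P(\widehat\tau^\lambda\ge n-1)\ge c .$$

**Proof:** Put $e=m^{-1/d}$. Let $a$ and $a'$ be the first coordinates of the coarse and fine quantizations of $X$. Let $\widehat{\mathbb E}$ and $\widehat{\mathbb E}'$ be the corresponding conditional expectations. Set
$$V=a-X^1,\qquad\chi=|\widehat{\mathbb E}'a-a|+|a'-X^1|.$$
We have $\widehat{\mathbb E}V=0$ and $\|V\|_2\le Ce$.

At an odd date, waiting one step gains, according to the tree,
$$\widehat{\mathbb E}'a-a'-\lambda/n\ge V-\chi-\lambda/n.\tag{10}$$
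At an even date $k\le n-2$, the option of waiting one or two steps gains at least
$$\widehat{\mathbb E}\max(a',\widehat{\mathbb E}'a)-a-2\lambda/n\ge\widehat{\mathbb E}V_+-\widehat{\mathbb E}\chi-2\lambda/n,\tag{11}$$
where we used $\widehat{\mathbb E}V_-=\widehat{\mathbb E}V_+$. We look for an event on which both gains are positive.

The point $X$ is farther than $Re$ from its coarse node with probability at most $CR^{-2}$. The points within $Re$ of their node and with $|V|\le re$ fill a volume at most $CR^{d-1}r$. Taking $R$ large and then $r$ small gives $\mathbb EV_+=\frac12\mathbb E|V|\ge ce$.

The complement of the event $F=\{V\ge c_3e,\ \widehat{\mathbb E}V_+\ge c_3e\}$ contributes at most $2c_3e$ to $\mathbb EV_+$. For small $c_3$, the Cauchy–Schwarz inequality therefore gives $\mathbb P(F)\ge c$. These constants do not depend on $C_*$.

Let $X'$ be a conditionally independent copy of $X$ given its fine cell. Then $\|X-X'\|_2\le CC_*^{-1/d}e$. By convexity, the points within $Re$ of their coarse node and within $re$ of the boundary of its cell also fill a volume at most $CR^{d-1}r$. So $X$ and $X'$ lie in different coarse cells with probability
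$$\pi\le C\big(R^{-2}+R^{d-1}r+C_*^{-2/d}r^{-2}\big).$$
Moreover $\mathbb E\chi\le Ce(\sqrt\pi+C_*^{-1/d})$. Hence $\mathbb E\chi/e$ tends to $0$ as $C_*\to\infty$, uniformly in $m$.

For large $C_*$, the event $F\cap\{\chi+\widehat{\mathbb E}\chi\le c_3e/2\}$ thus has probability at least $\mathbb P(F)/2$. On this event, (10) and (11) are positive as soon as $\lambda<c_3ne/4$, and the tree does not stop before $n-1$. The true reward is strictly decreasing in time, so $\tau^\lambda=0$. ⋄

**Practical comments:**

- In this example the total size $N$ has order $nm$, and both $\mathcal T$ and $\mathcal L$ are at least $c\min(1,n\varepsilon)$. So the loss bound of Theorem 1(a) is attained with optimal grids.
- For $n^{1+d/2}\ll N\le n^{1+d}$, the price converges by Lemma 1(a), but the stopping time does not.
- Balancing the price bound $\sqrt n\,\varepsilon$ against a time discretization error $n^{-1/2}$ leads to $N=n^{1+d}$. This choice is safe for the stopping time under (Ell), by Theorem 2, but not for every Lipschitz chain.

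### 4.3 Concluding remarks

For $N<n^{d+1}$, Theorems 2 and 3 remain valid but do not match. For the Euler scheme we have proved Theorem 1, but not the refinement of Theorem 2. Drivers that depend on the solution are not covered.

## Annex: The drift of a one-dimensional optimal tree

**Proof of Lemma 4:** Consider a layer with $t_k\ge1/2$. Denote its nodes by $x_1<x_2<\cdots$, its gaps by $l_i=x_{i+1}-x_i$, and its Gaussian density by $p$. By the proof of Lemma 3, the gaps meeting a fixed compact interval are $O(\varepsilon)$.

With $\alpha=l_{i-1}/2$ and $\beta=l_i/2$, the centroid property reads
$$\int_\alpha^\beta u\,p(x_i+u)\,du=\int_0^\alpha u\,\big(p(x_i-u)-p(x_i+u)\big)\,du .$$
On the compact interval, it follows that
$$|l_i^2-l_{i-1}^2|\le Cl_{i-1}^3,\qquad\text{and}\qquad l_i^2-l_{i-1}^2\ge c\,l_{i-1}^3\ \text{ if }x_i\ge a/2.\tag{12}$$
Thus $|\log(l_i/l_{i-1})|\le Cl_{i-1}$, and summing shows that all these gaps are comparable. There are at most $C_0/\varepsilon$ of them, so each has order $\varepsilon$. This proves the claims on lengths and masses.

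Let $q$ be the quantizer of this layer, and let $Q(z)$ be the squared distance from $z$ to the grid. Then $q(z)-z=-Q'(z)/2$ almost everywhere. Let $\varphi$ be the density of $\mathcal N(x,1/n)$, where $|x|\le A+1$.

On a gap $[x_i,x_{i+1}]$, the function $Q$ vanishes at both ends, and $Q-l_i^2/12$ is orthogonal to affine functions. Hence
$$\int_{x_i}^{x_{i+1}}Q'\varphi=-\int_{x_i}^{x_{i+1}}Q\varphi'=-\frac{l_i^2}{12}\big(\varphi(x_{i+1})-\varphi(x_i)\big)+O\Big(\varepsilon^4\int_{x_i}^{x_{i+1}}|\varphi'''|\Big).$$
Sum by parts over the gaps contained in $[x-a/4,x+a/4]$. The boundary terms and the rest of the real line contribute $O(e^{-cn})$. We obtain
$$\int(q(z)-z)\varphi(z)\,dz=-\frac1{24}\sum_i(l_i^2-l_{i-1}^2)\,\varphi(x_i)+O\big(\varepsilon^4n^{3/2}+e^{-cn}\big).$$
Since $\varepsilon\le1/n$, the remainder is $o(\varepsilon^2)$ and $\sum_i\varphi(x_i)$ has order $1/\varepsilon$. By (12), the left side is $O(\varepsilon^2)$, and it is at most $-c\varepsilon^2$ when $x\ge3a/4$.

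Apply this to layer $k+1$ and average $x$ over the cell of $y\in\Gamma_k$. Because $y$ is the centroid of that cell, the average is $\mu_k(y)$. ⋄
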